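# The Temperature Threshold for Adversarial Fair Self-supervised Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial fair contrastive learning minimizes a contrastive loss at temperature $\tau$ plus $\alpha$ times the log-likelihood of the best predictor of a sensitive attribute. Its known fairness guarantee concerns the adversarial term alone, which a constant encoder already minimizes. We ask "*how large must $\alpha$ be for the solutions of the whole game to be fair?*" For groups with the same augmentation structure, the smallest weight that always forces exact fairness is
$$\alpha_*(\tau)=\tau\Big(1-\frac{4}{(1+e^{2/\tau})^2}\Big),$$
in every dimension and for all group proportions. The transition is abrupt: if $\alpha/\tau<1$ is fixed and $\tau\to0$, the solutions reveal the attribute completely, provided that paired views have finite mutual information. For groups with different structure, no finite weight works for all data, and with nonatomic views the worst-case leakage has order $\alpha^{-2}$. These results concern the first variant of the global contrastive loss. The second variant, used by SoFCLR, has the same threshold on non-overlapping classes and no finite threshold when augmentations may overlap.

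## 1 Introduction

Contrastive learning rewards an encoder for features that two views of an image share and other images lack. A sensitive attribute that survives augmentation is such a feature. To remove it, Qi, Hu, Lin and Yang [1] study the game
$$\min_E\max_D\;F_{\rm GCL}(E)+\alpha F_{\rm fair}(E,D),\tag{1}$$
where $F_{\rm GCL}$ is a global contrastive loss (GCL) and $F_{\rm fair}$ is the log-likelihood of a discriminator $D$ predicting the attribute. They prove convergence of an algorithm, SoFCLR, to a stationary point. They justify (1) by showing that the solutions of $\min_E\max_DF_{\rm fair}$ are fair, and they tune $\alpha$ on a grid.

That justification omits the term that rewards unfairness. It leaves a basic question: *is there a finite $\alpha$ at which the solutions of (1) are exactly fair?* There are two reasons to expect a negative answer. (i) The adversary's penalty is a mutual information, which vanishes quadratically at independence, and quadratic penalties are usually not exact. (ii) The contrastive loss contains ratios as large as $e^{2/\tau}$, so a direct perturbation argument requires enormous weights.

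The answer is nevertheless positive in a natural setting, because the contrastive loss contains a discriminator of its own. The encoder earns $\tau$ times the log-likelihood of a kernel classifier of the attribute, and it pays $\alpha$ times that of the best classifier. Our contributions are as follows.

1. We prove a sharp inequality between these two classifiers (Theorem 1). It gives the exact threshold $\alpha_*(\tau)$ for *mirrored* groups, meaning groups with the same augmentation structure (Theorem 2).
2. We show that at low temperature a weight below $\tau$ removes almost nothing, whether or not the groups are mirrored (Theorem 3).
3. We determine the worst-case order of the leakage when the groups are not mirrored, and when the second GCL variant is used with overlapping augmentations (Theorems 4 and 5).

**Table 1:** Fairness of optimal encoders. Leakage is the mutual information between representation and attribute.

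| Reference | Contrastive term | Data | Worst-case leakage |
|---|---|---|---|
| [1, Prop. 1] | omitted | any | zero |
| Theorem 2 | first variant | mirrored | zero iff $\alpha\ge\alpha_*(\tau)$ |
| Theorem 2 | second variant | mirrored, non-overlapping classes | zero iff $\alpha\ge\alpha_*(\tau)$ |
| Theorem 4 | first variant | nonatomic views | $\Theta_\tau(\alpha^{-2})$ |
| Theorem 5 | second variant | mirrored | $\Theta_\tau(\alpha^{-2})$ |

## 2 Related Work

**Fair Representation Learning.** Adversarial removal of an attribute goes back to [2], and its cost in supervised accuracy is studied in [3]. When utility is an exact mutual information, the chain rule trades a fairness penalty for conditioning on the attribute [4, 5]. Such information Lagrangians can behave in an all-or-nothing way [6]. This suggests the scale $\alpha\approx\tau$. It does not prove a threshold, because the contrastive loss only bounds a mutual information and the slack depends on the encoder.

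**Fair Contrastive Learning.** The conditional contrastive loss (CCL) draws negatives from the anchor's own group [7, 8]. Nicollier et al. [9] relate it to conditional kernel density estimation. Shen et al. [10] show that ordinary contrastive features can retain domain information. We compare CCL and the adversarial game exactly. Two tools come from Awasthi et al. [11]: collapsing a class to a random representative, and convexity in the Gram matrix.

**Similarity-Sensitive Entropy.** The repulsive part of the population contrastive loss [12] is the negative of a Leinster–Cobbold entropy [13]. Work on its concavity [14] asks whether its Jensen gap is nonnegative. We need an upper bound on that gap. Miller [15] records the bound by the entropy of the mixing weights. Theorem 1 replaces it by the best possible multiple of the mutual information.

## 3 Preliminaries

**Notations.** An image $x$ has an attribute $a\in\{1,\dots,K\}$, where $K\ge2$ and $p_k=\Pr(a=k)>0$. Given $(x,a)$, two views $v,v'$ are drawn independently from a distribution that depends on $x$. Views lie in a standard Borel space. We assume that a view determines the attribute.

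An encoder is any measurable map $E$ from views to the unit sphere of $\mathbb R^d$, $d\ge2$. Put $z=E(v)$ and $z'=E(v')$. Let $\mu$ be the law of $z$, let $\mu_k$ be its law given $a=k$, and let $\nu_x$ be its law given $x$. Define
$$S(z,y)=e^{(z^\top y-1)/\tau}=e^{-\|z-y\|^2/2\tau}\in[\kappa,1],\qquad \kappa=e^{-2/\tau},$$
$$S\mu(z)=\int S(z,y)\,d\mu(y),\qquad U(\mu)=\int\log S\mu\,d\mu .$$

The two variants of the GCL [16] have the population forms
$$F_1(E)=\mathbb E[1-z^\top z']+\tau U(\mu),\qquad F_2(E)=\mathbb E[1-z^\top z']+\tau\,\mathbb E_x\log\int S\mu\,d\nu_x .$$
Here negatives are independent of the anchor, and the stabilizing constant $\epsilon_0$ of [1] is zero. Up to normalization, $F_1$ is the large-batch limit of the SimCLR loss [12]. SoFCLR uses $F_2$. By Jensen's inequality $F_2\ge F_1$, with equality when every $\nu_x$ is a point mass.

Let $F_{j,k}$ be the loss $F_j$ computed on group $k$ alone. The CCL is $C_j=\sum_kp_kF_{j,k}$. Since the groups can be encoded separately,
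$$C_j^*:=\inf_E C_j=\sum_kp_k\inf_E F_{j,k}.$$

We speak of **class data** when the views are partitioned into finitely many classes, and each image draws its views from the law of $v$ conditioned on one class. This is the non-overlapping model of [11].

## 4 The Formulation and Justification

**Definition 1 (Leakage).** The leakage of $E$ is $I(E)=I(z;a)=\sum_kp_k\,\mathrm{KL}(\mu_k\|\mu)$. The encoder is *fair* if $I(E)=0$.

This is the distributional representation fairness of [1]. As in their Proposition 1, we leave the discriminator unrestricted, so its best log-likelihood is $I(E)-H(a)$. Up to a constant, the game (1) is then the minimization of
$$J_j(E)=F_j(E)+\alpha I(E),\qquad j\in\{1,2\}.$$
We call $E$ a *$\delta$-minimizer* if $J_j(E)\le\inf J_j+\delta$. A fair encoder has $J_j=F_j=C_j$.

Consider the kernel classifier familiar from neighbourhood components analysis [17], together with its advantage over the prior:
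$$q_k(z)=\frac{p_k\,S\mu_k(z)}{S\mu(z)},\qquad R(E)=H(a)+\mathbb E\log q_a(z).$$

**Proposition 1.** *Every encoder satisfies $F_1=C_1-\tau R$ and $R\le I$.*

Indeed, expanding the logarithm gives $R=\sum_kp_kU(\mu_k)-U(\mu)$, and $q$ is one of the available discriminators. The kernel classifier in fact always misses a fixed fraction of the information.

**Theorem 1.** *Let $S$ be any symmetric measurable kernel with values in $[\kappa,1]$, where $0<\kappa<1$. For probability measures $\mu_k$ and $\mu=\sum_kp_k\mu_k$,*
$$\sum_kp_kU(\mu_k)-U(\mu)\le\Big(1-\frac{4\kappa^2}{(1+\kappa)^2}\Big)\sum_kp_k\,\mathrm{KL}(\mu_k\|\mu).$$
*The inequality is strict unless all $\mu_k$ coincide. In particular, $\tau R\le\alpha_*(\tau)I$.*

**Remark:** The constant is optimal already on two points, as the proof of Theorem 2(ii) shows. With $\rho=\tanh(1/\tau)$ we have $\alpha_*=\tau\rho(2-\rho)<\min\{\tau,2\}$. Moreover $\alpha_*/\tau\to1$ as $\tau\to0$, and $\alpha_*\to2$ as $\tau\to\infty$. Theorem 1 is proved in Appendix A.

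## 5 The Threshold and Its Analysis

All proofs for this section are in Appendix B.

### 5.1 Above the Threshold

**Assumption 1 (Mirrored groups).** One of the following holds.

(a) Images and views have the form $x=(\tilde x,a)$ and $v=(\tilde v,a)$. The content $\tilde x$ is independent of $a$, and the law of $\tilde v$ given $x$ depends only on $\tilde x$.

(b) The data are class data, and all groups have the same list of conditional class probabilities.

**Remark:** Since encoders are arbitrary, the observed view in (a) may be any injective measurable function of $(\tilde v,a)$. Augmentations may overlap in (a), and the $p_k$ are arbitrary in both cases.

**Theorem 2.** *(i) Suppose Assumption 1 holds, and that either $j=1$, or $j=2$ and the data are class data. If $\alpha\ge\alpha_*(\tau)$, then $\inf J_j=C_j^*$, and the minimizers of $J_j$ are exactly the fair minimizers of $C_j$. If $\alpha>\alpha_*(\tau)$, every $\delta$-minimizer satisfies*
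$$I(E)\le\frac{\delta}{\alpha-\alpha_*(\tau)} .$$

*(ii) Let $0\le\alpha<\alpha_*(\tau)$. For every $d\ge2$ and all $p_1,\dots,p_K$, there are mirrored class data on which $J_1=J_2$ has minimizers and none of them is fair.*

**Remark:** Raising $\alpha$ beyond $\alpha_*$ does not change the solutions. For $\alpha>\tau$, fairness does not even need an unrestricted discriminator. The logits of $q$ are $1/\tau$-Lipschitz, so the best advantage $I_{\rm Lip}$ among discriminators with such logits satisfies $R\le I_{\rm Lip}\le I$. The proof of (i) then forces $I_{\rm Lip}=0$ at every minimizer of $F_j+\alpha I_{\rm Lip}$. Differentiating in the $k$-th logit at the constant predictor gives $\int f\,d\mu_k=\int f\,d\mu$ for all Lipschitz $f$, which is fairness.

### 5.2 Below the Threshold

Theorem 2(ii) is a worst-case statement. At low temperature the failure is general and nearly total. Let $\theta=\mathbb E\,S(y,y')$ for independent uniform unit vectors $y,y'$. Then $\theta\to0$ as $\tau\to0$ for each $d\ge2$. The sub-Gaussian bound on the sphere also gives $\theta\le\exp(-1/\tau+1/(2d\tau^2))$.

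**Theorem 3.** *Let $\alpha=\beta\tau$ with $0\le\beta<1$. Without Assumption 1, every $\tau\delta$-minimizer of $J_j$ satisfies*
$$H(a\mid z)\le-\mathbb E\log q_a(z)\le\frac{\xi+\delta}{1-\beta}$$
*in each of the following cases.*

*(i) The data are class data with $N$ classes, $j\in\{1,2\}$, and $\xi=N\theta$.*

*(ii) We have $j=1$, $M:=\max_kI(v;v'\mid a=k)<\infty$, and*
$$\xi=K\sqrt\theta+\sqrt{\frac{4K\,8^d\,(M+d\log8)}{\log(1/\theta)}}.$$

**Remark:** Fix $d$ and mirrored data as in (i) or (ii), and let $\tau\to0$ with $\alpha=\beta\tau$. By Theorems 2 and 3, any $o(\tau)$-minimizers satisfy
$$I(E)\longrightarrow\begin{cases}H(a),&\beta<1,\\0,&\beta>1.\end{cases}$$
Thus the whole trade-off occurs in a window of width $o(\tau)$ around $\alpha=\tau$.

### 5.3 When No Threshold Exists

We first drop Assumption 1. Let $\Gamma=\inf\{F_1(E):E\text{ fair}\}-C_1^*$ be the cost of giving all groups the same representation law.

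**Theorem 4.** *(i) For any data and $\alpha>\alpha_*$, every $\delta$-minimizer of $J_1$ has $I\le(\Gamma+\delta)/(\alpha-\alpha_*)$. Suppose further that the views of each group are identified with uniform points of $[0,1]$. Let $T_kf(v)=\mathbb E[f(v')\mid v,a=k]$ on $L^2[0,1]$, and let $\bar T=\sum_kp_kT_k$. Then $\Gamma\le\sum_kp_k\|T_k-\bar T\|$.*

*(ii) If the law of $v$ is nonatomic and $\alpha>0$, every $\delta$-minimizer of $J_1$ has $I\le8/\alpha^2+2\delta/\alpha$.*

*(iii) There is $c_\tau>0$ with the following property. For every $\alpha\ge\tau$ there are class data with four classes and nonatomic views on which every $(c_\tau/\alpha)$-minimizer of $J_1$ or $J_2$ has $I\ge c_\tau/\alpha^2$.*

**Remark:** Part (i) shows that Theorem 2 is stable when the groups are nearly mirrored. The bound in (ii) does not depend on $\tau$, $d$ or $K$.

Next we keep Assumption 1 and use the loss of SoFCLR with overlapping augmentations.

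**Theorem 5.** *Under Assumption 1, every minimizer of $J_2$ has $I\le\tau^2/(2\kappa^2\alpha^2)$. Conversely, there is $c_\tau>0$ with the following property. For every $\alpha\ge0$ and $d\ge2$ there are mirrored data, with two groups and three views per group, on which $J_2$ has minimizers and all of them have $I\ge c_\tau/(1+\alpha)^2$.*

**Remark:** Moving the expectation over augmentations inside the logarithm, as [1] does for its convergence analysis, therefore destroys exactness. The classifier hidden in $F_2$ sees all views of an image, while the adversary sees one. Giving the adversary the same access restores the threshold. Theorem 1, applied to the points $\nu_x$ and the kernel $\iint S\,d\nu\,d\nu'$, gives $C_2\le F_2+\alpha_*I(\nu_x;a)$, strictly unless $I(\nu_x;a)=0$. Hence on mirrored data every minimizer of $F_2+\alpha I(\nu_x;a)$ is fair once $\alpha\ge\alpha_*$.

## 6 Examples

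**Balanced training sets.** Take the uniform distribution on a finite set of images with equally large groups and non-overlapping augmentations. It satisfies Assumption 1(b), whatever the images show. The two UTKFace training sets in [1] have equally large groups.

**Size of the effect.** We have $\alpha_*(0.5)\approx0.4994$ and $\alpha_*(1)\approx0.943$. Take $\tau=0.1$, $d=128$, and mirrored class data with two equal groups and 100 classes. At $\alpha=0.05$, every minimizer leaks all but at most $0.014$ of the attribute's $0.693$ nats. At $\alpha=0.1$, every minimizer leaks nothing.

**The SimCLR+CCL baseline.** With all attributes available, the population form of this baseline from [1] is $F_1+wC_1$ with $w\ge0$. By Proposition 1 it equals
$$(1+w)\Big(F_1+\frac{w}{1+w}\,\tau R\Big).$$
The proof of Theorem 3 uses only that the penalty lies between $R$ and $H(a)$, so it applies with $\beta=w/(1+w)<1$. For every fixed $w$, this baseline therefore leaks the whole attribute as $\tau\to0$, under either hypothesis of that theorem.

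## 7 Conclusions

The adversarial weight should be measured against the temperature. For mirrored groups, $\alpha_*(\tau)$ is exactly the weight that guarantees fairness. At low temperature, a fixed fraction of that weight achieves almost nothing. Unequal group structure, or overlap under the second GCL variant, leaves a worst-case leakage of order $\alpha^{-2}$. Our results concern near-optimal unrestricted encoders for population objectives. They do not cover arbitrary stationary points or the error caused by partial annotation.

## A The Kernel Inequality

Here $S$ is as in Theorem 1. Norms and inner products are those of $L^2(\mu)$. Write $S=\kappa+(1-\kappa)G$, so that $G$ is symmetric with values in $[0,1]$. Put $g=G\mu$, $Gf=G(f\mu)$, and
$$Pf=\frac{S(f\mu)}{S\mu},\qquad \mathcal E=\int gf^2\,d\mu-\langle f,Gf\rangle=\frac12\iint G(z,y)\,(f(z)-f(y))^2\,d\mu\,d\mu\ge0 .$$

**Lemma 1.** *Let $f$ be bounded, with $\int f\,d\mu=0$ and $\|f\|=1$. Then $\|f-Pf\|\ge2\kappa/(1+\kappa)$. Equality requires $\mathcal E=0$ and $gf=f/2$ almost everywhere.*

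### A.1 Proof of Lemma 1

The function $G(z,\cdot)$ takes values in $[0,1]$ and has mean $g(z)$, so its variance is at most $g(z)(1-g(z))$. Since $f$ is centered, Cauchy–Schwarz gives $|Gf|\le\sqrt{g(1-g)}$. Therefore
$$f\cdot Gf\le\tfrac14+g(1-g)f^2$$
pointwise. Integrating gives $\|gf\|^2\le\frac14+\mathcal E\le(\frac12+\mathcal E)^2$.

Let $h=S\mu=\kappa+(1-\kappa)g$. Then
$$\|hf\|\le\kappa+(1-\kappa)\|gf\|\le\frac{1+\kappa}2+(1-\kappa)\mathcal E,\qquad\langle hf,f-Pf\rangle=\kappa+(1-\kappa)\mathcal E .$$
By Cauchy–Schwarz,
$$\|f-Pf\|\ge\frac{\kappa+(1-\kappa)\mathcal E}{(1+\kappa)/2+(1-\kappa)\mathcal E}\ge\frac{2\kappa}{1+\kappa}.$$
The middle fraction is strictly increasing in $\mathcal E$. Equality thus requires $\mathcal E=0$, $\|gf\|=\frac12$, and equality in the triangle inequality for $hf$. These give $gf=f/2$. ∎

### A.2 Proof of Theorem 1

Let $c=1-4\kappa^2/(1+\kappa)^2$. Fix $k$ with $\sigma:=\mu_k-\mu\ne0$, and set
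$$\mu^t=\mu+t\sigma,\qquad \Phi(t)=c\,\mathrm{KL}(\mu^t\|\mu)-U(\mu^t).$$
Since $(1-t)\mu\le\mu^t\le\mu/p_k$, the function $\Phi$ is continuous on $[0,1]$ and smooth on $[0,1)$. For $t<1$, the density $f=d\sigma/d\mu^t$ is bounded and has mean zero under $\mu^t$. Taking $P$ and the norms relative to $\mu^t$, differentiation gives
$$\frac{d^2}{dt^2}\mathrm{KL}(\mu^t\|\mu)=\|f\|^2,\qquad\frac{d^2}{dt^2}U(\mu^t)=2\langle f,Pf\rangle-\|Pf\|^2=\|f\|^2-\|f-Pf\|^2 .$$
By Lemma 1, $\Phi''\ge0$.

Suppose $\Phi''$ vanishes at two values of $t$. At both values, $G\mu^t=\frac12$ holds $|\sigma|$-almost everywhere. Subtracting gives $G\sigma=0$ $|\sigma|$-almost everywhere. For the normalized $f$ at either value, this yields $\langle f,Gf\rangle=0$ and $\mathcal E=\frac12$, contradicting $\mathcal E=0$.

Hence $\Phi(1)>\Phi(0)+\Phi'(0)$, that is,
$$U(\mu_k)-U(\mu)<c\,\mathrm{KL}(\mu_k\|\mu)+\int\log S\mu\,d\sigma+\int\frac{S\sigma}{S\mu}\,d\mu .$$
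If $\mu_k=\mu$, both sides are zero. The last two terms are linear in $\sigma$, so they cancel when we average over $k$ with weights $p_k$. ∎

## B Analysis of the Game

Let $u(t)$ be the value of $U$ on two antipodal points with masses $(1\pm t)/2$. Since $\rho=(1-\kappa)/(1+\kappa)$,
$$u(t)-u(0)=\frac{1+t}2\log(1+\rho t)+\frac{1-t}2\log(1-\rho t)=\frac{\alpha_*}{2\tau}\,t^2+O(t^4).\tag{2}$$
The bounds $y/(1+y)\le\log(1+y)\le y$ give $0\le u(t)-u(0)\le t^2$.

By Pinsker's and Jensen's inequalities,
$$\sum_kp_k\,\mathrm{TV}(\mu_k,\mu)\le\sqrt{I/2}.\tag{3}$$

With finitely many views, minimizers exist: the set of encoders is compact, $F_j$ is continuous, and $I$ is lower semicontinuous.

We need two lemmas. The first follows the argument of [11], and the second is a covering estimate of the kind used for kernel rules [18].

**Lemma 2.** *For class data, $\inf F_{1,k}=\inf F_{2,k}$, and both are attained by an encoder that is constant on each class.*

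*Proof.* In group $k$, let class $c$ have probability $w_c$ and representation law $\lambda_c$ with mean $m_c$. Put $s_c(z)=(1-z^\top m_c)/\tau\ge0$. Then
$$F_{1,k}/\tau=\sum_cw_c\int(s_c+\log S\mu_k)\,d\lambda_c .$$
Jensen's inequality gives $S\lambda_c\ge e^{-s_c}$, so
$$\frac{F_{1,k}}\tau\ge\sum_cw_c\int\log\Big(w_c+e^{s_c}\sum_{b\ne c}w_b\,S\lambda_b\Big)d\lambda_c .\tag{4}$$
Draw independent $z_c\sim\lambda_c$. Dropping $e^{s_c}\ge1$ and using concavity of the logarithm, the right side is at least
$$\mathbb E\sum_cw_c\log\sum_bw_bS(z_c,z_b).$$
This is the expected loss, divided by $\tau$, of the encoder that sends class $c$ to $z_c$. Class-constant encoders form a compact set on which $F_{1,k}=F_{2,k}$, and $F_{2,k}\ge F_{1,k}$ always. ∎

**Lemma 3.** *For every probability measure $\lambda$ on the sphere and every unit vector $y$,*
$$\int\frac{\sqrt{S(z,y)}}{S\lambda(z)}\,d\lambda(z)\le8^d .$$

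*Proof.* Tile $\mathbb R^d$ by half-open cubes of side $\sqrt\tau$ with a vertex at $y$. On a cube $Q$ we have $S\lambda\ge e^{-d/2}\lambda(Q)$. The integral is therefore at most
$$e^{d/2}\sum_Q e^{-\mathrm{dist}(y,Q)^2/4\tau}=\Big(2\sqrt e\sum_{i\ge0}e^{-i^2/4}\Big)^d\le8^d.\qquad∎$$

### B.1 Proof of Theorem 2

(i) In both settings $C_j^*=C_1^*$, by Lemma 2 when $j=2$. Proposition 1 and Theorem 1 give
$$J_j\ge C_1-\tau R+\alpha I\ge C_1^*+(\alpha-\alpha_*)I,\tag{5}$$
and the second inequality is strict when $I>0$.

Under Assumption 1, we can copy a near-optimal encoder of one group to all groups, choosing it class-constant in case (b). The resulting encoder is fair, and its value $J_j=C_j$ is arbitrarily close to $C_j^*$. Hence $\inf J_j\le C_j^*$. All claims now follow from (5).

(ii) Give each group two images with conditional probabilities $(1\pm t)/2$, each having a single view. Then $J_1=J_2$. The loss of one group increases with the similarity of its two representations, so $C_1^*=\tau u(t)$. Every fair encoder has $J_1\ge C_1^*$.

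Fix a unit vector $e$. In groups $2,\dots,K$, send the heavier image to $e$ and the lighter to $-e$. In group 1, do the opposite. Then $\mu$ has masses $(1\pm\bar t)/2$ with $\bar t=(1-2p_1)t$, and $I=(t^2-\bar t^2)/2+O(t^4)$. By (2),
$$J_1-C_1^*=2p_1(1-p_1)(\alpha-\alpha_*)\,t^2+O(t^4),$$
which is negative for small $t>0$. ∎

### B.2 Proof of Theorem 3

The first inequality restates $R\le I$. For the second, it suffices to construct encoders $E^\circ$ such that $C_1(E^\circ)$ is arbitrarily close to $C_1^*$, $F_j(E^\circ)=F_1(E^\circ)$, and $R(E^\circ)\ge H(a)-\xi$. Indeed, $R\le I\le H(a)$ then gives
$$C_1^*-(\tau-\alpha)R(E)\le J_j(E)\le C_1^*-(\tau-\alpha)H(a)+\tau\xi+\tau\delta,$$
which rearranges to the claim.

Choose a near-optimal encoder for each group, and rotate the groups by independent uniform orthogonal matrices. The rotations change neither $C_1$ nor the random variable $S\mu_a(z)$. We have
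$$H(a)-R=\mathbb E\log(1+r),\qquad r=\frac{\sum_{l\ne a}p_l\,S\mu_l(z)}{p_a\,S\mu_a(z)}.$$
For $l\neq a$, the average of $S\mu_l(z)$ over the rotations is $\theta$. It is enough to bound $\mathbb E\log(1+r)$ by $\xi$ on average over the rotations.

(i) Use the class-constant encoders of Lemma 2. Since $S\mu_k(z)\ge\mu_k(\{z\})$, the average of $\mathbb E\,r$ is at most $\theta\sum_k\int d\mu_k/S\mu_k\le N\theta$.

(ii) A constant encoder has loss zero, so we may choose the group encoders with $F_{1,k}\le0$. Within group $k$, put
$$A=\mathbb E[1-z^\top z']/\tau,\qquad h=-U(\mu_k),\qquad h_2=-\int\log(S^{1/2}\mu_k)\,d\mu_k,$$
where $S^{1/2}$ is the pointwise square root of the kernel. These quantities satisfy three inequalities.

- Since $F_{1,k}\le0$, we have $A\le h$.
- The function $S^{1/2}(z,z')/S^{1/2}\mu_k(z)$ has mean one under independent views. The Donsker–Varadhan inequality gives $h_2-A/2\le M$.
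- Jensen's inequality and Lemma 3 give $h-h_2\le d\log8$.

Together they imply $h\le2(M+d\log8)$. Since $-\log S\mu_k\ge0$, Markov's inequality shows that the event $B=\{S\mu_a(z)<\sqrt\theta\}$ satisfies
$$\Pr(B)\le\frac{4(M+d\log8)}{\log(1/\theta)}.$$

The average of $\mathbb E[r\,1_{B^c}]$ over the rotations is at most $K\sqrt\theta$. For any rotations, Lemma 3 and $S\le S^{1/2}$ give $\mathbb E\,r\le K8^d$. Since $\log(1+r)\le\sqrt r$, the contribution of $B$ is at most $\sqrt{K8^d\Pr(B)}$. The two contributions sum to at most $\xi$. ∎

### B.3 Proof of Theorem 4

(i) Inequality (5) holds for all data, and $\inf J_1\le C_1^*+\Gamma$. This gives the first claim.

For a sphere-valued function $f$ on $[0,1]$,
$$F_{1,k}(f)=1-\sum_i\langle f_i,T_kf_i\rangle+\tau U(\text{law of }f),\qquad\sum_i\|f_i\|^2=1 .$$
Using $f$ on all groups gives a fair encoder with loss $\sum_lp_lF_{1,l}(f)\le F_{1,k}(f)+\|T_k-\bar T\|$. Take the infimum over $f$ and then average over $k$.

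(ii) We repair $E$ by transport, in the spirit of [19]. The target is $\mu$ itself, so that $U$ does not change.

Partition the sphere into finitely many Borel cells $Q$ of diameter at most $\varepsilon$. By nonatomicity, the views of group $k$ can be partitioned into sets $B_Q$ of conditional probability $\mu(Q)$, such that $B_Q\cap E^{-1}(Q)$ has conditional probability $\min\{\mu_k(Q),\mu(Q)\}$. Again by nonatomicity, the measure on $B_Q$ can be pushed forward to the restriction of $\mu$ to $Q$.

The new representation $\hat z$ has law $\mu$ in every group. By (3), $\mathbb E\|z-\hat z\|\le\varepsilon+\sqrt{2I}$. The first term of $F_1$ changes by at most twice this amount. Letting $\varepsilon\to0$ gives $\inf J_1\le F_1(E)+\sqrt{8I}$. A $\delta$-minimizer therefore satisfies
$$\alpha I\le\sqrt{8I}+\delta\le\frac{\alpha I}2+\frac4\alpha+\delta .$$

(iii) Take two equally likely groups, each with two nonatomic classes. The class probabilities are $(1\pm t)/2$ in group 1 and $\frac12,\frac12$ in group 2, where
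$$t=\frac{\kappa}{20000\,\alpha}.$$
Since $\kappa\le\tau/2$, we have $t\le\frac12$. Sending the two classes of each group to $\pm e$ gives $F_j=\tau u(t/2)$. It also gives $I\le t^2/3$, by bounding KL by $\chi^2$. Thus $\inf J_j\le\tau u(0)+\alpha t^2$.

Let $E$ be an $\alpha t^2$-minimizer. Since $\alpha\ge\tau$, Proposition 1 gives
$$C_1(E)\le J_j(E)\le\tau u(0)+2\alpha t^2.\tag{6}$$

We show that the classes are concentrated and separated. For a class $c$, let $b$ be the other class in its group, and put
$$e_c=2-m_c^\top(m_c-m_b)\ge1-\|m_c\|^2 .$$
In (4), use $S\lambda_b\ge e^{-s_b}$, and then convexity of $y\mapsto\log(w_c+w_be^y)$ twice. This gives
$$F_{1,k}\ge\tau\sum_cw_c\log\big(w_c+w_b\,\kappa\,e^{e_c/\tau}\big)\ge\tau u(0)+\frac\kappa6\sum_ce_c .$$
The last step takes the tangent at $e_c=0$ and uses $u(t)\ge u(0)$ and $w_cw_b\ge\frac16$. With (6), every class has
$$e_c\le\zeta:=24\alpha t^2/\kappa\le t/512 .$$
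So every class has total variance at most $\zeta$, and the two means in each group are at distance at least $2-\zeta\ge1$.

Center a ball $B$ at the mean of the heavier class of group 1. Choose its radius from $\{\frac14,\frac12,\frac34\}$ so that all four means are at distance at least $\frac18$ from its boundary. This is possible because each mean of group 2 excludes at most one radius.

By Chebyshev's inequality, $\mu_1(B)$ is within $64\zeta$ of $(1+t)/2$, and $\mu_2(B)$ is within $64\zeta$ of $0$, $\frac12$ or $1$. Hence $\mathrm{TV}(\mu_1,\mu_2)\ge t/4$, and (3) gives $I\ge t^2/32$. Take $c_\tau=\alpha^2t^2/32$, which depends only on $\tau$. ∎

### B.4 Proof of Theorem 5

The numbers $\int S\mu\,d\nu_x$ and $\int S\mu_k\,d\nu_x$ are at least $\kappa$ and differ by at most $\mathrm{TV}(\mu_k,\mu)$. By (3),
$$F_2\ge C_2^*-\frac\tau\kappa\sqrt{I/2}.\tag{7}$$
On mirrored data $\inf J_2\le C_2^*$, by the copying argument in B.1. This proves the upper bound. For the lower bound, (7) shows that it suffices to construct mirrored data with $\inf J_2\le C_2^*-c/(1+\alpha)$, where $c>0$ depends only on $\tau$.

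**Step 1: a certificate of optimality.** Give a group three views, and identify an image with its view distribution $\nu$ in the simplex $\Delta\subset\mathbb R^3$. Let images have law $\pi$ with mean $m$. In terms of the Gram matrix $\gamma$ of the three representations, the loss of the group is
$$\int\Big[\sum_{i,l}\nu_i\nu_l(1-\gamma_{il})+\tau\log\sum_{i,l}\nu_im_l\,e^{(\gamma_{il}-1)/\tau}\Big]d\pi(\nu).$$
This is convex in $(\gamma_{12},\gamma_{13},\gamma_{23})\in\mathbb R^3$. Put $s=e^{-3/(2\tau)}$ and
$$\ell_m(\nu)=s+(1-s)\,\nu^\top m,\qquad\psi_{il}(\nu)=2\nu_i\nu_l-\frac{s(\nu_im_l+\nu_lm_i)}{\ell_m(\nu)},$$
$$\Psi_m=(\nu_1-m_1,\ \nu_2-m_2,\ \psi_{12},\ \psi_{13},\ \psi_{23}).$$
If $\int\Psi_m\,d\pi=0$, then $\pi$ has mean $m$ and the gradient vanishes when all off-diagonal entries equal $-\frac12$. An equilateral triangle on a great circle is then globally optimal, for every $d\ge2$.

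**Step 2: data that satisfy the certificate.** The components of $\Psi_m$ and the constant $1$ are linearly independent on $\Delta$. To see this, multiply a linear relation by $\ell_m$. It takes the form
$$\ell_m\cdot\Big(\text{affine}+2\sum_{i<l}c_{il}\nu_i\nu_l\Big)=\text{affine}$$
on the plane $\sum_i\nu_i=1$. The bracket must then be affine on that plane. Restricting it to the three edges of $\Delta$ gives $c_{il}=0$, and the remaining coefficients vanish as well.

Let $m$ be uniform, and let $\pi$ be the symmetric Dirichlet law with parameter $s/(1-s)$. Then $\ell_m=(1+2s)/3$, and $\int\nu_i\nu_l\,d\pi=s/(3(1+2s))$ for $i\ne l$. Hence $\int\Psi_m\,d\pi=0$. Since $\pi$ has full support, linear independence implies that $0$ is interior to $\operatorname{conv}\Psi_m(\Delta)$. This property persists under small changes of $m$. Fix a positive vector $m^*=(r,r,1-2r)$ with $r\ne\frac13$ for which it holds.

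Let $\varphi(\nu)=(\nu_1-\nu_2)/\ell_{m^*}(\nu)$. This function is not affine, because $\ell_{m^*}$ is a nonconstant function of $\nu_3$ alone. The argument above therefore shows that $1$, $\varphi$ and the components of $\Psi_{m^*}$ are linearly independent.

It follows that $\operatorname{conv}(\Psi_{m^*},\varphi)(\Delta)$ is a convex body in $\mathbb R^6$. Its interior projects onto the interior of its projection to $\mathbb R^5$. So it has an interior point $(0,\sigma)$ with $\sigma\ne0$.

Put $m^\eta=m^*+\eta(1,-1,0)$. By persistence of interior points, for all sufficiently small $|\eta|$ there is a finitely supported law $\pi_\eta$ with
$$\int\Psi_{m^\eta}\,d\pi_\eta=0,\qquad\int\varphi\,d\pi_\eta=\sigma .$$

**Step 3: a first-order gain.** Take two equally likely groups, both with image law $\pi_\eta$. Encode both by the same triangle, but exchange vertices 1 and 2 in the second group. By Step 1, this encoder has $C_2=C_2^*$.

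Its pooled law on the vertices is $m^*$, so $I\le2\eta^2/r$. The function $\ell_{m^*}$ is invariant under the exchange, and $\ell_{m^\eta}=\ell_{m^*}\,(1+(1-s)\eta\varphi)$. Hence
$$J_2-C_2^*=-\tau\int\log\big(1+(1-s)\eta\varphi\big)\,d\pi_\eta+\alpha I\le-\tau(1-s)\sigma\eta+L(1+\alpha)\eta^2,$$
where $L$ depends only on $\tau$. Choose $\eta$ with the sign of $\sigma$ and with $|\eta|=c'/(1+\alpha)$, for a sufficiently small $c'>0$ depending only on $\tau$. The right side is then at most $-c/(1+\alpha)$, as required. ∎
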